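# Hiding Drift: Lower Bounds for Entropy Scheduling from TD-Error Magnitudes

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Entropy Scheduling (AES) sets a global entropy weight from absolute temporal-difference (TD) errors. The principal term of its dynamic-regret bound is $\sqrt{BT}$, for horizon $T$ and variation budget $B$. We ask whether a better use of the same signal can lower the exponent. We study the AES mirror-descent update in tabular maximum-entropy MDPs, with one noisy bootstrapped sample per state-action pair and round.

For every $\epsilon>0$ and large $T/B$, we construct an MDP whose size depends only on $\epsilon$ and whose rewards drift obliviously. On it, every rule that selects the global step size and entropy weight from the TD magnitudes of earlier rounds has regret $\Omega(B^{1/2+\epsilon}T^{1/2-\epsilon})$. The construction uses the learner's own bootstrapping to erase the evidence of drift.

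When $B$ and $T$ are known, a schedule that reads no errors attains $\widetilde O(\sqrt{BT})$, and signed errors give $\widetilde O(B^{2/3}T^{1/3})$. With planning targets and oblivious drift, magnitudes give $\widetilde O(B^{4/7}T^{3/7})$.

## 1 Introduction

A reinforcement-learning agent in a changing environment has to decide when its estimates have gone stale. A common answer is to watch the size of its prediction errors. AES (Wang et al., 2026) applies this idea to maximum-entropy RL. It ties the mirror-descent step size to an entropy weight and drives that weight by an upper quantile of absolute TD errors. Given a valid drift proxy and exact soft-optimal values, its regret bound has principal term $\widetilde O(\sqrt{BT})$. Sampling and bootstrapping are left in residual terms, and the design of better proxies is proposed as future work.

There is reason to hope for a better rate. Soft regret is locally quadratic in the value error, and change detection improves quadratic tracking from $T^{1/2}$ to $T^{1/3}$ (Baby & Wang, 2019). This leads to our question: **how much can any scheduler gain from the magnitudes of TD errors?**

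For global schedulers that read the magnitudes of earlier rounds, we show that **the exponent $1/2$ cannot be improved over the class of finite MDPs**. The scheduler may store every past magnitude, randomize, know $B$ and $T$, and choose the step size and entropy weight separately. The rewards are fixed in advance and the transitions never change.

Hiding a reward change for one round is easy: shift the mean of the TD error and reduce its spread. The difficulty is that the critic then moves, at a speed the scheduler can randomize, and this movement exposes the change. We prove that, without bootstrapping, a scheduler can exploit this to reach $T^{3/7}$ even when the noise variance is unknown and drifting.

With bootstrapping, the spread of a TD error depends on the learned values of successor states. Those values move with the same global step size. We build successors whose **own learning curves cancel the evidence at their parent**. Their errors are smaller, and a further layer hides them in turn.

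## 2 Related Work

### 2.1 Dynamic Regret under a Variation Budget

Variation budgets and periodic restarts are standard in non-stationary optimization (Besbes et al., 2015). For a scalar sequence of bounded variation, Baby & Wang (2019) attain the optimal squared error $\widetilde O(T^{1/3})$. Using Donoho & Johnstone (1998), they also show that linear forecasters incur $\widetilde\Omega(\sqrt T)$. This is the closest lower bound we know. It requires weights that do not depend on the data, so it does not apply to error-driven schedules.

More recently, Sahu et al. (2026) prove tracking lower bounds for momentum SGD, and Khodadadian (2026) bounds the tracking error of synchronous tabular TD. Our lower bound concerns the information available to the scheduler and allows any processing of it.

### 2.2 Adaptation Signals: Unsigned vs. Signed Errors

Unsigned errors control the learning rate in Pearce & Hall (1980) and Kwong & Johnston (1992), and control exploration in Tokic (2010). Sign-based step rules go back to Kesten (1958). The difficulty of telling drift from noise is emphasized by Piray & Daw (2021).

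We borrow two proof ideas. One is the dichotomy between paying to stay alert and missing a change (Garivier & Moulines, 2011). The other is moment matching for Gaussian mixtures (Cai & Low, 2011; Wu & Yang, 2020). The new ingredient is an MDP that keeps the moments matched along the learner's trajectory.

## 3 Theory

### 3.1 Main Theoretical Claims

Theorem 3.3 is the main result. The other results show that its exponent is sharp and identify what causes it. All upper bounds use knowledge of $B$ and $T$. Proofs are in Appendix A.

| Scheduler reads | Targets | Drift | Regret | Theorem |
|---|---|---|---|---|
| past magnitudes | bootstrapped | oblivious | $\Omega(B^{1/2+\epsilon}T^{1/2-\epsilon})$ | 3.3 |
| past and current magnitudes | bootstrapped | adaptive | $\Omega(\sqrt{BT})$ | 3.4 |
| nothing | bootstrapped | adaptive | $\widetilde O(\sqrt{BT})$ | 3.5(a) |
| past signed errors | bootstrapped | adaptive | $\widetilde O(B^{2/3}T^{1/3})$ | 3.5(b) |
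| past magnitudes | planning | oblivious | $\widetilde O(B^{4/7}T^{3/7})$ | 3.6 |

### 3.2 The AES update with sampled targets

**Non-stationary soft MDPs.** Fix finite state and action sets, an initial distribution, a discount $\gamma\in(0,1)$ and a temperature $\mu>0$. Round $t$ has transitions $P_t$ and rewards $r_t(s,a,s')\in[-1,1]$, subject to

$$\sum_{t=2}^T\Big(\|r_t-r_{t-1}\|_\infty+\max_{s,a}\|P_t(\cdot|s,a)-P_{t-1}(\cdot|s,a)\|_1\Big)\le B .$$

Drift is *oblivious* if the sequence is fixed in advance. It is *adaptive* if $(r_t,P_t)$ may depend on earlier rounds and on the current policy.

Let $J_t(\pi)$ be the discounted return with entropy bonus $\mu H(\pi(\cdot|s))$. Let $\pi_t^\star,Q_t^\star,V_t^\star$ be the soft-optimal policy and values. The regret is

$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big(J_t(\pi_t^\star)-J_t(\pi_t)\big).$$

**The update.** The learner keeps a table $q_t$, with $q_1=0$, and plays $\pi_t(\cdot|s)=\mathrm{softmax}(q_t(s,\cdot)/\mu)$. Write $V_q(s)=\mu\log\sum_a e^{q(s,a)/\mu}$. Independently for each pair, it draws $s'\sim P_t(\cdot|s,a)$ and forms

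$$Y_t(s,a)=r_t(s,a,s')+\sigma(s,a)N_t(s,a)+\gamma V_{q_t}(s'),\qquad \delta_t=Y_t-q_t. \tag{1}$$

The $N_t(s,a)$ are independent standard Gaussians, and the noise levels $\sigma(s,a)\in[0,1]$ are fixed. Given scalars $\eta_t,\lambda_t\ge0$, the update is

$$q_{t+1}=(1-\eta_t\lambda_t)\,q_t+\eta_t\mu\,\delta_t. \tag{2}$$

At each state this is an entropic mirror-descent step of size $\eta_t$, on the full simplex, for the loss $-\langle Y_t(s,\cdot),\pi\rangle-(\mu+\lambda_t)H(\pi)$. That is the AES loss with $Y_t$ in place of $Q_t^\star$. AES also imposes the *coupling* $\eta_t=c\lambda_t$ for a fixed $c>0$. Our upper bounds respect the coupling, and our lower bounds do not require it.

**Schedulers.** A *magnitude scheduler* computes $(\eta_t,\lambda_t)$ by an arbitrary measurable function of the tables $|\delta_1|,\dots,|\delta_t|$ and a private random seed. It is *lagged* if it does not use $|\delta_t|$. The AES rule, with any quantile, smoothing, fixed calibration map and clipping, is a magnitude scheduler. Delaying its proxy by one round makes it lagged.

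### 3.3 A scheduler with low regret must stay quiet

**Tree instances.** Both lower bounds use two actions, $\mu=1$, $\gamma=1/2$ and a base value $b=1/2$. There are some absorbing states, and $d$ inner states that form a rooted tree. The initial state is uniform over the inner states.

Each inner state has a *safe* and a *risky* action. Safe actions, and both actions at absorbing states, pay $-\frac12\log2$ without noise and lead to an absorbing state. At these pairs $q_t$, $Q_t^\star$ and $\delta_t$ are identically zero. We therefore regard all three as vectors in $\mathbb R^d$, indexed by the risky actions.

The risky action at $s$ has $\sigma=1$. It moves to a uniformly chosen member of a list of distinct successors $s_i$, each a child of $s$ or an absorbing state. The reward on this edge is

$$b+g_i+\Delta_{s,i}-\gamma V^0(s_i).$$

Here $V^0$ equals $\log(1+e^b)$ at inner states and $\log 2$ at absorbing states. The offsets $g_i$ are symmetric about zero. The *baseline* has $\Delta=0$, so that $Q^\star=b\mathbf 1$.

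Put $x=q-b\mathbf 1$, with $x=0$ at absorbing states, and let $G(x)=\gamma\log\frac{1+e^{b+x}}{1+e^b}$. The TD error at $s$ is a standard Gaussian plus a uniformly chosen *atom*

$$e_{s,i}(x)=g_i+\Delta_{s,i}+G(x_{s_i})-x_s. \tag{3}$$

Let $F_s(x)$ be the average of these atoms. Let $\nu$ be the uniform mixture of the laws $N(g_i,1)$, which is the baseline error law at $x=0$.

**Windows.** Number the rounds of a window $1,\dots,3W$, and condition on the earlier history and the seed. By (2), the run in the window is a deterministic function of $\delta_1,\dots,\delta_{3W}$. We consider three laws for these errors:

- $\mathbb P$ is their law under the baseline.
- $\mathbb Q$ makes all coordinates independent with law $\nu$.
- $\mathbb H$ follows $\mathbb P$ for $W$ rounds and $\mathbb Q$ afterwards.

Set $\kappa=1/200$ and $E=\{\sum_{t\le3W}\|x_t\|_2^2\le\kappa^2\}$. Call the window *cheap* if $\mathbb P(E)\ge1-\kappa$.

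**Lemma 3.1 (Cheap windows are quiet).** *For any magnitude scheduler and any cheap window, with $\mathbb H$-probability at least $3/4$,*

$$\|x_{W+1}\|_2\le W^{-1/2},\qquad \sum_{t=W+1}^{2W}\eta_t\lambda_t\le W^{-1/2},\qquad \sum_{t=W+1}^{2W}\eta_t^2\|\delta_t\|_2^2\le\frac{25\kappa^2}{W}. \tag{4}$$

*For a lagged scheduler, the same holds with the additional requirement $\sum_{t=W+1}^{2W}\eta_t^2\le1/W$.*

### 3.4 Bootstrapping can hide a reward change

**Lemma 3.2 (Masking).** *Fix an integer $K\ge4$. There is a tree with at most $(2K^2)^K$ inner states and successor indices $i=-K,\dots,K$ with the following property. For all sufficiently small $h>0$, with $g_i=ih$, there are perturbations $|\Delta_{s,i}|\le Ch^2$ and a path $\bar x:[0,h]\to\mathbb R^d$ satisfying $\bar x(0)=0$ and $\|\bar x'\|_2+\|\bar x''\|_2\le Ch^2$, such that in the perturbed MDP:*

*(a) $Q^\star$ equals $b+h^2+O(h^3)$ at the root and $b+O(h^3)$ at the other inner states.*

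*(b) $\|\bar x'(u)-F(\bar x(u))\|_2\le Ch^K$ for all $u$.*

*(c) For all $x$ and $u$, the KL divergence of the law of $|\delta|$ at $x$ from the law of the magnitudes under $\nu^{\otimes d}$ is at most $C(h^{2K}+\|x-\bar x(u)\|_2^2)$.*

*All constants depend only on $K$.*

By (b), a quiet lagged learner follows $\bar x$, with $u$ equal to its cumulative step size. By (c), its magnitudes look like the baseline at every point of that path. The environment therefore need not know how fast the learner moves.

**Theorem 3.3 (The square-root exponent is optimal).** *For every $\epsilon\in(0,1/2)$ there are $c_\epsilon,C_\epsilon>0$ and a fixed two-action transition kernel with $\exp(O(\epsilon^{-1}\log\epsilon^{-1}))$ states such that the following holds, with $\mu=1$, $\gamma=1/2$ and the noise levels of Section 3.3. For all $B\ge1$, all $T\ge C_\epsilon B$ and every lagged magnitude scheduler, some oblivious reward sequence of variation at most $B$ gives*

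$$\mathrm{Reg}_T\ge c_\epsilon\,B^{1/2+\epsilon}\,T^{1/2-\epsilon}.$$

If the rewards can react to the policy, neither the lag nor the loss of $\epsilon$ is needed.

**Theorem 3.4 (Adaptive drift).** *There are absolute constants $c_0,C_0>0$ and a three-state tree instance such that the following holds. For all $B\ge1$, all $T\ge C_0B$ and every magnitude scheduler, some adaptive reward drift of variation at most $B$ gives $\mathrm{Reg}_T\ge c_0\sqrt{BT}$.*

### 3.5 Signs or planning targets remove the barrier

In this subsection $1\le B\le T$, and the scheduler knows both. The notation $\widetilde O$ hides powers of $\log T$ and constants depending on $|\mathcal S|,|\mathcal A|,\gamma,\mu,c$.

**Theorem 3.5 (Blind and signed scheduling).** *Run (1)–(2) with $\eta_t=c\lambda_t$, under oblivious or adaptive drift.*

*(a) A schedule fixed in advance has $\mathrm{Reg}_T=\widetilde O(\sqrt{BT})$.*

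*(b) A scheduler that reads $\delta_1,\dots,\delta_{t-1}$ has $\mathrm{Reg}_T=\widetilde O(B^{2/3}T^{1/3})$.*

These two benchmarks adapt the restart arguments of Besbes et al. (2015) and Baby & Wang (2019). Part (a) shows that Theorem 3.3 has the right exponent. Part (b) shows that the update (2) can do better with more information.

**From learning back to planning.** A *planning target* is (1) with $V_t^\star(s')$ in place of $V_{q_t}(s')$. It is an unbiased sample of the table $Q_t^\star$ on which the AES analysis is based.

**Theorem 3.6 (Magnitudes help without bootstrapping).** *With planning targets and oblivious drift of rewards and transitions, a randomized lagged magnitude scheduler with $\eta_t=c\lambda_t$ has*

$$\mathrm{Reg}_T=\widetilde O(B^{4/7}T^{3/7}).$$

*It reads only $\|\delta_t\|_2^2$ and does not know the noise levels.*

Taking $\epsilon<1/14$ in Theorem 3.3 gives a polynomial gap between planning and learning, on the same MDPs and for the same class of schedulers.

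### 3.6 Scope of the results

The lower bounds concern the tabular update (2) with global coefficients. They do not cover per-state step sizes, a separate actor, or schedulers that also see successor states. The hard instances use a noiseless safe action, which makes every critic error a policy error. Our results do not contradict the conditional bound of Wang et al. (2026) or their experiments, and we report no experiments of our own.

## 4 Conclusion

For the bootstrapped tabular AES update, no processing of past TD magnitudes improves the worst-case exponent of a tuned restart schedule. Signed errors do improve it, so a better drift proxy should use information beyond magnitudes. Two questions about oblivious drift remain open: the exact exponent for a fixed number of states, and whether reading the current round's magnitudes helps.

## Appendix A: Proofs for Section 3

### A.1 Guide to Appendix A

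Appendix A.2 relates regret to critic error. Appendices A.3–A.5 prove the lower bounds, and A.6–A.7 prove the upper bounds. Norms are Euclidean except in A.6. The constant $C$ may change from line to line.

### A.2 Regret and critic error

Telescoping the identity $\mu\log\pi^\star(a|s)=Q^\star(s,a)-V^\star(s)$ along a trajectory gives the standard formula

$$J(\pi^\star)-J(\pi)=\mu\,\mathbb E_\pi\sum_{j\ge0}\gamma^j\,\mathrm{KL}\big(\pi(\cdot|s_j)\,\|\,\pi^\star(\cdot|s_j)\big).$$

The Hessian of log-sum-exp is a covariance matrix, so for $\pi=\pi_t$ each divergence is at most $\|q_t-Q_t^\star\|_\infty^2/(2\mu^2)$. Since returns are bounded,

$$J_t(\pi_t^\star)-J_t(\pi_t)\le C\min\{1,\|q_t-Q_t^\star\|_\infty^2\}. \tag{5}$$

Now take a tree instance with $Q_t^\star\in[0,1]^d$ and keep only the term $j=0$. The logistic function has slope at least $1/10$ on $[-2,2]$, so Pinsker's inequality gives

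$$J_t(\pi_t^\star)-J_t(\pi_t)\ge\frac1{50d}\min\{1,\|q_t-Q_t^\star\|^2\}. \tag{6}$$

### A.3 Proof of Lemma 3.1

**Change of measure.** The function $G$ is $\frac12$-Lipschitz, and each inner state has at most one parent edge. By (3) and convexity, the conditional divergence of $\mathbb P$ from $\mathbb Q$ in round $t$ is at most $2\|x_t\|^2$.

Modify $\mathbb P$ so that it follows $\mathbb Q$ from the first round $t$ with $\sum_{j\le t}\|x_j\|^2>\kappa^2$. This condition is decided before $\delta_t$ is drawn. The modified law agrees with $\mathbb P$ on $E$ and has divergence at most $2\kappa^2$ from $\mathbb Q$. Hence $|\mathbb P(A)-\mathbb Q(A)|\le\kappa$ for every $A\subseteq E$. In a cheap window it follows that

$$\mathbb Q(E^c)\le2\kappa,\qquad \mathrm{TV}(\mathbb H,\mathbb Q)\le\mathrm{TV}(\mathbb P,\mathbb Q)\le2\kappa .$$

**Conditioning on magnitudes.** Under $\mathbb Q$, condition on the array $m$ of all magnitudes. The coefficients $(\eta_t,\lambda_t)$ are then fixed, and the signs are independent and uniform. By Markov's inequality, $\mathbb Q(E\mid m)\ge7/8$ except with probability $16\kappa$. Fix such an $m$.

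With $R_t=\prod_{j<t}(1-\eta_j\lambda_j)$ we have $q_t=R_tq_1+S_t$, where $S_t$ is linear in the signs. Some sign array lies in $E$ together with its negative. By convexity,

$$\sum_{t\le3W}\|R_tq_1-b\mathbf 1\|^2\le\kappa^2. \tag{7}$$

Thus $R_t\ge(b-\kappa)/(b+\kappa)\ge4/5$, and $R_t$ is nonincreasing.

Each coordinate of $R_tq_1-b\mathbf 1$ is therefore monotone in $t$. For $W<t\le2W+1$, its absolute value is at least as large at $W$ or more times in the window. So (7) gives $\|R_tq_1-b\mathbf 1\|\le\kappa/\sqrt W$ for these $t$. Consequently

$$\sum_{t=W+1}^{2W}\eta_t\lambda_t\le\tfrac54(R_{W+1}-R_{2W+1})\le\frac{5\kappa}{2(b-\kappa)\sqrt W}\le W^{-1/2}.$$

**The steps are small.** Let $Z=\sum_{t\le 3W}\|S_t\|^2$. By (7), $Z\le4\kappa^2$ on $E$. As the squared norm of a Rademacher sum, $Z$ satisfies $\mathbb E[Z^2|m]\le3\,\mathbb E[Z|m]^2$. The Paley–Zygmund inequality gives $Z\ge\frac14\mathbb E[Z|m]$ with conditional probability at least $3/16>1/8$. Hence $\mathbb E[Z|m]\le16\kappa^2$.

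Since $S_t=\sum_{j<t}(R_t/R_{j+1})\eta_j\delta_j$, the last $W$ terms of $Z$ give

$$\sum_{j\le2W}\eta_j^2\|\delta_j\|^2\le25\kappa^2/W .$$

By Chebyshev's inequality, $\|S_{W+1}\|\le\frac12W^{-1/2}$ except with conditional probability $100\kappa^2$. All three parts of (4) then hold.

**Lagged schedulers.** For $X\sim\nu$ and $y\ge0$ we have $\mathbb Ee^{-yX^2}\le(1+2y)^{-1/2}$. Put $\theta=W/(25\kappa^2)$. When $\eta_t$ is determined before $\delta_t$,

$$\mathbb E_{\mathbb Q}\prod_{t=W+1}^{2W}(1+2\theta\eta_t^2)^{1/2}e^{-\theta\eta_t^2\|\delta_t\|^2}\le1 .$$

If (4) holds but $\sum_t\eta_t^2>1/W$, the product is at least $\sqrt2/(5e\kappa)$. That event has probability at most $10\kappa$.

The total failure probability under $\mathbb H$ is at most $16\kappa+100\kappa^2+10\kappa+2\kappa<1/4$. ∎

### A.4 Proof of Lemma 3.2

Put $p=1/(2K+1)$. A smooth function on $[0,1]$, depending on $h$, has *order $m$* if it and each of its derivatives are $O(h^m)$. For $m\ge1$ and small $h$, order $m$ is preserved by linear combinations, differentiation, composition with $G$ or $G^{-1}$, and solving $x'=f-x$ with $x(0)=0$.

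**Step 1: a chain can follow any prescribed curve.** Let $\phi$ have order $m$, with $\phi(0)=0$. Define

$$\phi_0=\phi,\qquad a_j=\phi_j'(0),\qquad \phi_{j+1}=G^{-1}\big((\phi_j'+\phi_j-a_j)/p\big)\qquad(0\le j<K).$$

Each $\phi_j$ has order $m$ and vanishes at zero. Now set $\bar x_K\equiv0$ and solve, for $j=K-1,\dots,0$,

$$\bar x_j'=a_j+p\,G(\bar x_{j+1})-\bar x_j,\qquad \bar x_j(0)=0. \tag{8}$$

The $\bar x_j$ have order $m$. The $\phi_j$ satisfy the same equations, so

$$\sup_{[0,h]}|\bar x_j-\phi_j|\le h\sup_{[0,h]}|\bar x_{j+1}-\phi_{j+1}|.$$

Therefore $|\bar x_0-\phi|\le Ch^K$ on $[0,h]$.

**Step 2: a second-order correction restores the even moments.** Consider the following equations in $\beta\in\mathbb R^K$:

$$w_0^{2k}+\sum_{i=1}^K\big[(i+\beta_i+w)^{2k}+(i+\beta_i-w)^{2k}\big]=2\sum_{i=1}^Ki^{2k},\qquad k=1,\dots,K. \tag{9}$$

They hold at $\beta=0$, $w_0=w=0$. At that point the Jacobian in $\beta$ is $(4k\,i^{2k-1})_{k,i}$, an invertible rescaled Vandermonde matrix, and the derivatives in $w_0$ and $w$ vanish. The implicit function theorem gives a smooth local solution $\beta(w_0,w)$ with $\beta(0)=0$ and $D\beta(0)=0$.

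It follows that if $y_0$ and $y$ have order $m\ge2$, then

$$f_i=h\,\beta_i(y_0/h,\,y/h) \tag{10}$$

has order $2m-1$, and hence order $m+1$.

**Step 3: the tree.** A *chain* consists of $K$ inner states joined by edges of index $0$. The last such edge leads to an absorbing state. Start with one chain of level $2$. At each state of a level-$m$ chain, each of the other $2K$ edges leads to the head of a new level-$(m+1)$ chain if $m+1<K$, and to an absorbing state otherwise. There are at most $(2K^2)^K$ inner states, and $2K+1$ absorbing states suffice.

We define $\Delta$ and $\bar x$ from the root down. Each level-$m$ chain receives a target $\phi$ of order $m$ with $\phi(0)=0$. The first target is $\phi(u)=h^2(1-e^{-u})$. Apply Step 1 to the target. For the state $s$ at position $j\in\{0,\dots,K-1\}$ of the chain, set

$$\bar x_s=\bar x_j,\qquad \Delta_{s,0}=a_j/p,\qquad y=-\bar x_j,\qquad y_0=a_j/p+G(\bar x_{j+1})-\bar x_j .$$

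Define $f_i$ by (10) and set $\Delta_{s,\pm i}=\pm f_i(0)$. Give the successor $s_{\pm i}$ the target $G^{-1}\big(\pm(f_i-f_i(0))\big)$, which has order $m+1$.

Each such successor follows its target to within $O(h^K)$ on $[0,h]$. For the head of a chain this is Step 1. For an absorbing state, the target itself has order $K$. Substituting into (3),

$$e_{s,0}(\bar x)=y_0,\qquad e_{s,\pm i}(\bar x)=\pm(ih+f_i)+y+O(h^K). \tag{11}$$

Every function used has order $2$, which gives the stated bounds on $\Delta$, $\bar x'$ and $\bar x''$.

**Part (a).** In the first chain $a_0=h^2$ and $\phi_1\equiv0$. So all perturbations away from the root are $O(h^3)$, and those at the root average to $h^2$. The claim follows by backward induction in $F(Q^\star-b\mathbf 1)=0$.

**Part (b).** The average of (11) is $p(y_0+2Ky)+O(h^K)$. By (8), this equals $\bar x_s'+O(h^K)$.

**Part (c).** Let $D=\|x-\bar x(u)\|$. The coordinates are independent, so consider one state. If $D\ge1$, all atoms are $O(D)$, and convexity and data processing bound the divergence by $CD^2$.

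Suppose $D<1$. Let $U$ be a uniformly chosen atom multiplied by an independent fair sign, and let $U_0$ be a uniformly chosen offset. The divergence between the magnitudes equals that between $U+N$ and $U_0+N$, where $N$ is standard Gaussian with density $\varphi$. Call their densities $\psi$ and $\psi_0$. Since $g_0=0$, we have $\psi_0\ge p\varphi$. The bound $\mathrm{KL}\le\chi^2$ and Parseval's identity for Hermite polynomials give

$$\mathrm{KL}\le\frac1p\int\frac{(\psi-\psi_0)^2}{\varphi}=\frac1p\sum_{k\ge1}\frac{(\mathbb EU^{2k}-\mathbb EU_0^{2k})^2}{(2k)!}.$$

The atoms lie in $[-2,2]$ and are within $C(h^K+D)$ of the ideal atoms $y_0$ and $\pm(ih+f_i)+y$. Passing to the ideal atoms changes the $2k$-th moment by at most $Ck4^k(h^K+D)$. By (9), the ideal atoms have the same $2k$-th moment as $U_0$ for $k\le K$. For $k>K$, both moments are at most $(Ch)^{2k}$. The series is therefore at most $C(h^{2K}+D^2)$. ∎

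### A.5 Proofs of Theorems 3.3 and 3.4

An *attack* changes the rewards only in the middle third of a window and uses variation at most $1$, including the return to the baseline.

**Lemma A.1 (Combining windows).** *Let $3W\le T$ and $B\ge1$. Suppose an attack causes conditional expected regret at least $\Gamma\ge1$ in every cheap window. Then attacking some fixed set of at most $B$ windows gives $\mathrm{Reg}_T\ge c_d\min\{T/W,B\Gamma\}$, where $c_d>0$ depends only on $d$.*

*Proof.* Use $N=\lfloor T/(3W)\rfloor$ consecutive windows, and put $\xi=\min\{1/2,\lfloor B\rfloor/(2N)\}$. While fewer than $\lfloor B\rfloor$ attacks have occurred, attack each window independently with probability $\xi$. By Markov's inequality, each window is eligible with probability at least $1/2$.

Condition on the seed and on the history before an eligible window. If the window is not cheap, (6) shows that its baseline regret is at least $\kappa^3/(50d)$. If it is cheap, an attack costs at least $\Gamma$. The total expected regret is therefore at least

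$$\frac N2\min\Big\{\frac{\kappa^3}{100d},\ \xi\Gamma\Big\}.$$

Some outcome of the attack coins attains this average. ∎

**Proof of Theorem 3.3.** Take $K\ge4$ minimal with $3/(4K-6)\le\epsilon$. Let $1/h$ be a large integer, $W=h^{-2K}$ and $n=h^2W$. The attack applies the perturbation of Lemma 3.2 during the first $n$ rounds of the middle third. It is oblivious and uses variation $Ch^2\le1$. Fix a cheap window and renumber the attacked rounds $1,\dots,n$.

*Truncation.* Modify the scheduler so that it outputs $\eta_t=\lambda_t=0$ from the first attacked round in which its choice would violate

$$\sum_t\eta_t^2\le h^{2K}\qquad\text{or}\qquad\sum_t\eta_t\lambda_t\le h^K .$$

The modified scheduler is still lagged. By Cauchy–Schwarz, $u_t=\sum_{j<t}\eta_j\le\sqrt n\,h^K=h$. Condition on any history of the first third that ends with $\|x_1\|\le h^K$.

*The learner follows the path.* Let $\zeta_t=\delta_t-F(x_t)$, and define

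$$D=\max_{t\le n}\|x_t-\bar x(u_t)\|,\qquad M=\max_{t\le n}\Big\|\sum_{j<t}\eta_j\zeta_j\Big\| .$$

By (2), Lemma 3.2(b) and Taylor's theorem,

$$\begin{aligned}x_{t+1}-x_t&=\eta_tF(x_t)+\eta_t\zeta_t-\eta_t\lambda_tq_t,\\ \bar x(u_{t+1})-\bar x(u_t)&=\eta_tF(\bar x(u_t))+O(\eta_th^K+\eta_t^2).\end{aligned}$$

Subtract and sum. Since $F$ is Lipschitz and $\|q_t\|\le C+D$, we get $D\le Ch^K+ChD+M$. For small $h$ this gives $D\le C(h^K+M)$.

Because the scheduler is lagged, $\sum_j\eta_j\zeta_j$ is a martingale. The conditional second moment of $\zeta_t$ is at most $C(1+\|x_t\|^2)$. Doob's inequality gives $\mathbb EM^2\le Ch^{2K}(1+\mathbb ED^2)$. These moments are finite because the coefficients are bounded. Hence

$$\mathbb ED^2\le Ch^{2K}. \tag{12}$$

*The scheduler does not notice.* Apply the chain rule and convexity of KL, followed by Lemma 3.2(c) and (12). The $n$ magnitude tables have divergence at most $Cnh^{2K}=Ch^2$ from their law under $\mathbb H$. Their total variation distance is thus at most $Ch$.

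Whether truncation occurs is a function of these tables and the earlier history. Averaging over the first third and using Lemma 3.1, with probability at least $3/4-Ch$ we have $\|x_1\|\le h^K$ and no truncation. On this event the modified run is the actual run. By (12) and $K\ge4$, we may also require $D\le h^3$ and retain probability at least $1/2$.

*The cost.* On that event the root estimate is $b+O(h^3)$ throughout the attack, while its true value is $b+h^2+O(h^3)$. By (6), the expected regret is at least

$$\Gamma=\frac{nh^4}{400d}=\frac{h^{6-2K}}{400d}.$$

Choose $1/h=\lceil(T/B)^{1/(4K-6)}\rceil$. For large $T/B$, the value $h$ is small enough, $\Gamma\ge1$ and $3W\le T$. Both $T/W$ and $B\Gamma$ have order

$$B\,(T/B)^{\frac12-\frac3{4K-6}}.$$

Lemma A.1 completes the proof. ∎

**Proof of Theorem 3.4.** Use one inner state, two absorbing successors and offsets $\pm1/8$. During the middle third, set both edge rewards so that $Y_t=q_t+1/8+N_t$. This is allowed because $\pi_t$ determines $q_t$. End the attack early, before round $t$, if

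$$|q_{W+1}-b|+\sum_{j=W+1}^{t-1}|q_{j+1}-q_j|>\tfrac18. \tag{13}$$

The attack uses variation at most $3/8+1/8+3/8<1$.

While it lasts, $\delta_t=1/8+N_t$. These variables have exactly the magnitude law of $\nu$. Consider the run driven by them for the whole middle third. In a cheap window it satisfies (4) with probability at least $3/4$.

Let $W\ge400$. On that event, induction and Cauchy–Schwarz show that $|q_t|\le1$ and that the left side of (13) is at most $2W^{-1/2}+5\kappa\le1/8$. The attack therefore lasts $W$ rounds, with $Q_t^\star-q_t=1/8$ in each. By (6) we may take $\Gamma=W/5000$. Apply Lemma A.1 with $W=\lceil\sqrt{T/B}\rceil$. ∎

### A.6 Proof of Theorem 3.5

From here on, constants depend on $|\mathcal S|,|\mathcal A|,\gamma,\mu,c$. Let $\ell=\lceil C_1\log(2T)\rceil$, where $C_1$ is sufficiently large compared with all of them. In this subsection norms are sup-norms.

**Realizing a step under the coupling.** Given $\alpha\in(0,1]$, let $\lambda>0$ solve $c\lambda(\mu+\lambda)=\alpha$, and set $\eta=c\lambda$. Then (2) becomes

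$$q_{t+1}=(1-\alpha)q_t+\alpha(1-\chi)Y_t,\qquad \chi=\frac{\lambda}{\mu+\lambda}\le C\alpha. \tag{14}$$

Moreover $\eta\mu\le\alpha$, $\eta\lambda\le C\alpha^2$, and $\eta$ increases with $\alpha$.

**Epochs.** Divide time into epochs of length at most $W\le T$. At *age* $n$, the $n$-th round of an epoch, use $\alpha_n=H/(H+n-1)$ with $H=1/(1-\gamma)$. This is the rescaled linear step of Wainwright (2019).

Let $\mathcal T_t$ be the soft Bellman operator, which is a $\gamma$-contraction. Put $z_t=\mathcal T_tq_t-q_t$ and $\zeta_t=\delta_t-z_t$. With probability at least $1-1/T$,

$$\|q_t\|,\|Y_t\|\le C\ell\ \text{ for all }t,\qquad \Big\|\sum_{t\in I}\zeta_t\Big\|\le\ell^2\sqrt{|I|}\ \text{ for all intervals }I .$$

The first bound follows by induction from (14) when all Gaussian draws lie in $[-\ell,\ell]$. The second is the sub-Gaussian Azuma inequality, stopped if the bound on $q_t$ fails. The failure event contributes $O(1)$ regret.

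**Error within an epoch.** Let the epoch have variation $v$, and let $\theta$ be its first soft-optimal table. Then $\|\mathcal T_n\theta-\theta\|$ and $\|Q_n^\star-\theta\|$ are at most $Cv$.

Define $U_1=0$ and $U_{n+1}=(1-\alpha_n)U_n+\alpha_n\zeta_n$. The weights of $\zeta_1,\dots,\zeta_n$ in $U_{n+1}$ are nondecreasing and at most $H/n$. Summation by parts gives $\|U_n\|\le C\ell^2/\sqrt n$. For $D_n=\|q_n-\theta-U_n\|$, contraction and (14) give

$$(H+n-1)D_{n+1}\le(H+n-2)D_n+C\big(v+\ell^2/\sqrt n\big).$$

Telescoping, and using contraction once more,

$$(1-\gamma)\|q_n-Q_n^\star\|\le\|z_n\|\le2\|q_n-Q_n^\star\|\le C\big(v+\ell^2/\sqrt n\big). \tag{15}$$

**Part (a).** Restart every $W$ rounds. By (5) and (15), an epoch costs at most $C(Wv+\ell^5)$. The total is $\widetilde O(BW+T/W)$. Take $W\asymp\sqrt{T/B}$.

**Part (b).** Also end an epoch as soon as some interval $I$ within it has $\|\sum_I\delta_n\|>\ell^3\sqrt{|I|}$. By (15), this requires $v>W^{-1/2}$. So there are at most $1+T/W+B\sqrt W$ epochs.

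Remove the last round of an epoch, which costs $O(1)$. Cut the rest into at most $\ell+v\sqrt W$ intervals, each with variation at most $W^{-1/2}$ and contained in an age range $[m,2m)$.

On such an interval $I$, summation by parts in (2) shows that $q_n$ varies by at most $C\ell^3/\sqrt{|I|}$. The same then holds for $z_n$. The average of $z_n$ over $I$ has norm at most $2\ell^3/\sqrt{|I|}$. Hence $\sum_I\|z_n\|^2\le C\ell^6$.

The total regret is $\widetilde O(T/W+B\sqrt W)$. Take $W\asymp(T/B)^{2/3}$. ∎

### A.7 Proof of Theorem 3.6

Write $\theta_t=Q_t^\star$, $\zeta_t=Y_t-\theta_t$ and $\tau_t=\mathbb E\|\zeta_t\|^2$. The $\zeta_t$ are independent and sub-Gaussian, and they do not depend on the learner.

The variation $v(I)$ of an interval now means the sum of $\|\theta_t-\theta_{t-1}\|+|\tau_t-\tau_{t-1}|$ over its consecutive rounds. By Bellman contraction and boundedness, $\theta_t$ and $\tau_t$ are Lipschitz in $(r_t,P_t)$. So the total variation is at most $CB$.

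**The scheduler.** Let $W\le T$ be a power of $8$ and let $L=1+\log_2W$. For $k=1,2,4,\dots,W$, partition the ages into *blocks* $I_{k,j}=\{(j-1)k+1,\dots,jk\}$. Draw one fair bit $\omega_I\in\{0,1\}$ for each block, and use (14) with

$$\alpha_n=\frac{w_n}{\Lambda_n},\qquad w_n=1+\frac1L\sum_{I\ni n}\omega_I\in[1,2],\qquad \Lambda_n=\sum_{i\le n}w_i .$$

Put $X(I)=\sum_{n\in I}\|\delta_n\|^2$. For $j\ge3$, test $(k,j)$ is run at the end of $I_{k,j+1}$. It fails if

$$|X(I_{k,j+1})-X(I_{k,j-1})|>\ell^3\sqrt k .$$

An epoch ends at its first failed test or at age $W$.

**Basic estimates.** For every possible starting round, consider the epoch continued regardless of its tests. Bernstein's inequality and a union bound show that, with probability at least $1-1/T$, for every start and every interval $I$,

$$\Big\|\sum_I\zeta_n\Big\|,\quad \Big|\sum_I(\|\zeta_n\|^2-\tau_n)\Big|,\quad \Big\|\sum_Iw_n\zeta_n\Big\|\quad\le\ \ell\sqrt{|I|}. \tag{16}$$

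For $n\ge2$, let $\bar q_n=\sum_{i<n}w_iY_i/\Lambda_{n-1}$ and $z_n=\theta_n-\bar q_n$. In an epoch of variation $v$, (14) and (16) give

$$\|q_n-\bar q_n\|\le C\ell/\sqrt n,\qquad \|z_n\|\le C\min\{v,1\}+C\ell/\sqrt n. \tag{17}$$

Let $I=I_{k,j}$ with $j\ge2$ and $v(I)\le1$. On $I$, both the norm and the total variation of $z_n$ are at most $C\ell$. Summation by parts gives $|\sum_I\langle z_n,\zeta_n\rangle|\le C\ell^2\sqrt k$. Expanding $\|\delta_n\|^2$ therefore yields

$$\Big|X(I)-\sum_I\big(\|z_n\|^2+\tau_n\big)\Big|\le C\ell^2\sqrt k. \tag{18}$$

This uses only the first two bounds in (16), so it holds for all values of the bits.

By (17) and (18), no test fails in an epoch with $v\le W^{-1/2}$. There are thus at most $1+T/W+CB\sqrt W$ epochs.

**One bit exposes a large error.** Fix a block length $k\ge W^{2/3}$, write $I_j=I_{k,j}$, and put $u_k=\sqrt W\,k^{-3/4}\le1$. Call a block *heavy* if $\sum_I\|z_n\|^2>\ell^5ku_k^2$. Call $j\ge3$ *critical* if $v(I_j\cup I_{j+1})\le u_k$ and $I_{j+1}$ is heavy for at least one value of $\omega_{I_j}$.

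We claim that a critical test fails for at least one value of that bit. Suppose it passes for both. Use unprimed symbols for bit $0$ and primed symbols for bit $1$. Neither $X(I_{j-1})$ nor $\tau_n$ depends on the bit, so (18) gives

$$\sum_{I_{j+1}}\big(\|z_n\|^2-\|z_n'\|^2\big)\le3\ell^3\sqrt k .$$

Let $\bar Y$ be the plain average of the targets in $I_j$. For $n\in I_{j+1}$,

$$z_n'=(1-p_n)z_n+p_n(\theta_n-\bar Y),\qquad p_n=\frac{k}{L\Lambda_{n-1}'}\in\Big[\frac1{3Lj},\frac1{Lj}\Big],$$

and $\|\theta_n-\bar Y\|\le2\ell u_k$. By convexity, $\|z_n'\|^2\le(1-p_n)\|z_n\|^2+4p_n\ell^2u_k^2$. Since $j\sqrt k\le W/\sqrt k=ku_k^2$, we obtain

$$\sum_{I_{j+1}}\|z_n\|^2\le(9L\ell^3+12\ell^2)\,ku_k^2 .$$

The primed sum is larger by at most $4\ell^2ku_k^2$. So the block is heavy for neither value of the bit, a contradiction.

**Few blocks are heavy.** Fix a starting round, a length $k$ and a parity of $j$. Condition on noise satisfying the first two bounds in (16), and on all bits except the $\omega_{I_j}$ of that parity. Reveal those bits in order.

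Whether $j$ is critical is determined before its bit is revealed. The outcome of test $(k,j)$ is determined once the bit is revealed. So the first $\ell$ critical tests all exist and pass with probability at most $2^{-\ell}$. By a union bound, except with probability $1/T$, every epoch runs at most $2\ell$ critical tests at each length.

Call a block *light* if it lies inside the epoch, omits age $1$, and is not heavy. At most $2v/u_k$ tests in the epoch violate the variation condition. The number of length-$k$ blocks that meet the epoch and are not light is therefore at most

$$2\ell+4+2v/u_k. \tag{19}$$

**Summing over lengths.** We show that every epoch satisfies

$$\sum_{n\ge2}\|z_n\|^2\le C\ell^7\big(1+vW^{3/4}\big). \tag{20}$$

If $v\le W^{-1/4}$, this follows from (17). Otherwise, let $k_0\ge W^{2/3}$ be the smallest block length with $u_{k_0}\le\min\{v,1\}$. Then $\min\{v,1\}\le2u_{k_0}$. For $k\ge k_0$, the count (19) is at most $C\ell v/u_k$, and $ku_k\le W^{3/4}$.

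Every age lies in a maximal light block of length $k\ge k_0$, or in a block of length $k_0$ that is not light.

- The parent of a maximal light block is not light. So there are at most $C\ell v/u_k$ maximal light blocks of length $k$, and together they contribute at most $C\ell^6vku_k\le C\ell^6vW^{3/4}$.
- The remaining ages number at most $C\ell vk_0/u_{k_0}$. By (17), they contribute at most $C\ell vk_0u_{k_0}+C\ell^3$.

Summing over at most $L$ lengths proves (20).

By (5), (17), (20) and the bound on the number of epochs, $\mathrm{Reg}_T=\widetilde O(T/W+BW^{3/4})$. Taking $W\asymp(T/B)^{4/7}$ completes the proof. ∎
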